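\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tS}{\theta_{SAA}^{(N)}}
\newcommand{\tK}{\theta_{K}^{(N)}}

\title{Distribution-Free Bias Reduction in Sample-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract }
Dentcheva and Lin proved that kernel smoothing of the data does not increase the bias of the sample average approximation (SAA), provided that the bandwidth is below a threshold which depends on the unknown distribution. We replace this threshold by a statistic. We construct a data-driven bandwidth for which the smoothed optimal value is never below the SAA value and is still a lower bound in expectation, for every distribution and every sample size. At regular distributions, its bias is $o(1/N)$, while that of SAA is of order $1/N$. Regularity allows for nonsmooth objectives and nonconvex feasible sets. We also identify the largest possible threshold asymptotically and show that the data-driven one attains it. A two-point example shows that some regularity is needed for a strict improvement. The results apply to regression, classification, and portfolio problems. For Average Value-at-Risk, an explicit rule based on order statistics strictly reduces the bias for every atomless distribution with a finite mean.

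\textbf{Keywords } Stochastic programming, sample average approximation, kernel estimators, bandwidth selection, statistical lower bounds, jackknife.

\section{Introduction}

A basic task in optimization under uncertainty is to estimate
\begin{equation}\label{p:basic}
\theta=\min_{u\in U} f(u),\qquad f(u)=\Eb[F(u,X)],
\end{equation}
where $U\subset\Rb^n$ and the random vector $X\in\Rb^m$ has an unknown distribution $P$. Given independent copies $X_1,\dots,X_N$ of $X$, the sample average approximation is
\[
\tS=\min_{u\in U} f_N(u),\qquad f_N(u)=\frac1N\sum_{i=1}^N F(u,X_i).
\]
For any solution $\hat u$ of \eqref{p:basic}, we have
\begin{equation}\label{e:bias}
b_N:=\theta-\Eb[\tS]=\Eb[D_N]\ge0,\qquad D_N:=f_N(\hat u)-\tS .
\end{equation}
The sign of the bias is thus known for every $P$ and $N$. This fact underlies the statistical bounds on optimality gaps in \cite{NPR,MMW}, and the size of $b_N$ limits how tight those bounds are. In regular problems, $b_N$ is of order $1/N$; see \cite{Sh} and \cite[Chapter 5]{SDR}.

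Dentcheva and Lin \cite{DL} introduced the estimator
\begin{equation}\label{p:kernel}
\tK(h)=\min_{u\in U}\frac1N\sum_{i=1}^N\int F(u,X_i+hz)K(z)\,dz .
\end{equation}
Their main result \cite[Theorem 7]{DL} concerns functions $F(u,\cdot)$ that are convex and have a modulus of continuity of power type. It provides a number $h^*>0$ such that
\begin{equation}\label{e:DL}
\big|\Eb[\tK(h)]-\theta\big|\le\big|\Eb[\tS]-\theta\big|
\end{equation}
for $h<h^*$. The mean absolute deviation, the standard deviation, and the root mean-square error grow by at most $Lh^{\alpha_0}$, where $L$ and $\alpha_0$ depend on the modulus and the kernel. The threshold comes from the condition $Lh^{\alpha_0}\le b_N$, so one must know the bias in order to use it. The theorem does not say how much of the bias is removed, and the choice of the bandwidth is left open in \cite{DL}. The approach is extended to composite functionals in \cite{DLP}.

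Several other corrections are available. Jackknife estimators for stochastic programs are studied in \cite{PMP,Pa}, a partitioning method for gap estimators in \cite{SB}, and bootstrap corrections in \cite{MY}. The related optimism of in-sample performance is corrected in \cite{GHR} for problems with many decisions, and to order $o(1/N)$ by the information criterion of \cite{ILW}. These guarantees are asymptotic or rest on assumptions about the distribution or the form of the bias. A correction may overshoot when such assumptions fail. We know of no earlier estimator that removes the leading bias for general problems \eqref{p:basic} and is never more biased than SAA.

The goal of this paper is to obtain both properties with one estimator of form \eqref{p:kernel}. We define bandwidths $\hat h_N(s)$, $s\in(0,2]$, which depend only on the sample, $F$, $U$, and $K$, and prove the following.
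\begin{itemize}
\item For every $P$ and $N$, inequality \eqref{e:DL} holds for all bandwidths up to $\hat h_N(2)$, including data-dependent ones. The three error measures grow by at most $2\log N/N$.
\item For every $P$ and $N$, we have $\Eb[\tS]\le\Eb[\tK(\hat h_N(1))]\le\theta$.
\item At regular distributions, $\Eb[\tK(\hat h_N(1))]=\theta-o(1/N)$. Under one further condition, the ratio of $\hat h_N(2)$ to the largest possible $h^*$ tends to one in probability.
\end{itemize}

Section~\ref{s:est} constructs the bandwidth from an estimate of $b_N$ and shows that this estimate is conservative and consistent. Section~\ref{s:bias} contains the main theorem and two results on its sharpness. Section~\ref{s:app} treats the applications considered in \cite{DL}.

\section{Smooth estimators with a data-driven bandwidth}\label{s:est}

We work under the following assumptions.
\begin{itemize}
\item[(c1)] The set $U$ is nonempty and compact, $F(\cdot,x)$ is continuous for all $x$, and $F(u,\cdot)$ is measurable for all $u$.
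\item[(c2)] $F(u,\cdot)$ is convex for all $u\in U$.
\item[(k)] $K$ is a density with $K(z)=K(-z)$ and a finite covariance matrix $\Sigma_K$. For all $x$ and $h$, we have $\int\sup_{u\in U}|F(u,x+hz)|K(z)\,dz<\infty$.
\end{itemize}
The last integral is finite if the modulus of continuity of \cite{DL} holds uniformly in $u$. The words ``every distribution'' refer to the class $\Pc$ of all $P$ with $\Eb\sup_{u\in U}|F(u,X)|<\infty$. Compactness, continuity, and an integrable envelope are also assumed for the consistency results in \cite{DL}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\Lc_p$-norm, and $\min\varphi$ for the minimum of $\varphi\in C(U)$. Put
\[
\Psi_h(u,x)=\int F(u,x+hz)K(z)\,dz-F(u,x),\qquad \Gamma_N(h)=\tK(h)-\tS .
\]
The function $\Psi_h(u,x)$ is continuous in $u$. As a function of $h$, it is convex, even, and zero at the origin. On bounded intervals of $h$, it is bounded uniformly in $u$, and hence also Lipschitz uniformly in $u$. Therefore, $\Gamma_N$ is continuous and non-decreasing on $[0,\infty)$, with $\Gamma_N(0)=0$.

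\begin{definition}
A bias budget is a statistic $C_N\ge0$ such that $\Eb[C_N]\le b_N$ for every $P\in\Pc$. The associated bandwidths are
\begin{equation}\label{e:hhat}
\hat h_N(s)=\max\{h\in[0,N]:\ \Gamma_N(h)\le sC_N\},\qquad s\in(0,2].
\end{equation}
\end{definition}

We build a budget from Quenouille's half-sample jackknife \cite{Qu}. Its correction has the form
\[
J(\varphi_1,\varphi_2)=\min\frac{\varphi_1+\varphi_2}{2}-\frac{\min\varphi_1+\min\varphi_2}{2}\ \ge0 ,
\]
and it is exact when the minimum depends quadratically on the objective. We shall test each half-sample \emph{separately} for membership in a convex set on which this is nearly true. The two halves then remain independent and identically distributed, given that both pass. The construction and its analysis in this section do not use (c2) or (k).

Let $q,e\in C(U)$ with $e\ge0$, and let $r>0$. A function $\varphi\in C(U)$ is \emph{accepted} by $(q,e,r)$ if $v\in\Rb$ and $y\in\Rb^n$ exist such that
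\begin{equation}\label{e:accept}
|y|\le r,\qquad |\varphi(u)-v-q(u)-\langle y,u\rangle|\le e(u)\quad\text{for all }u\in U.
\end{equation}
With $V^\pm(y)=\min(q\pm e+\langle y,\cdot\rangle)$, the \emph{defect} of $(q,e,r)$ is
\begin{equation}\label{e:defect}
\delta=\min_Q\ \max_{|y|\le r}\ \max\{V^+(y)-Q(y),\ Q(y)-V^-(y)\}\ \ge 0,
\end{equation}
where $Q$ ranges over the concave polynomials of degree at most two. They form a closed finite-dimensional cone, so the minimum is attained. It depends continuously on $(q,e)$.

For an index set $I$, let $f_I$ be the average of $F(\cdot,X_i)$ over $i\in I$. A \emph{level} is a number $\tau\in\{2,4,8,\dots\}$ with $\tau\le\log N$.
\begin{enumerate}
\item For each level $\tau$, let $k_\tau$ be the least integer $k\ge N/\tau$ for which $N-k$ is even. With the pilot block $I_0=\{1,\dots,k_\tau\}$, put
\[
q=f_{I_0}-\min f_{I_0},\qquad e=\frac{q+1/N}{\log N},\qquad r=\frac{\tau}{\sqrt N}.
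\]
Denote the defect of this triple by $\delta_\tau$.
\item Let $\hat\tau$ be the largest level with $\delta_\tau\le1/(\tau N)$. If there is none, set $\hat\tau=0$ and $C_N^\circ=0$.
\item Otherwise, work at the level $\tau=\hat\tau$. Let $I_1$ and $I_2$ consist of the odd and the even indices in $\{k_\tau+1,\dots,N\}$, respectively. With $\lambda=k_\tau/N$, put
\[
\varphi_j=\lambda f_{I_0}+(1-\lambda)f_{I_j},\quad j=1,2,\qquad\text{so that } f_N=\tfrac12(\varphi_1+\varphi_2).
\]
If both functions are accepted by $(q,e,r)$, set
\[
C_N^\circ=\min\Big\{\Big(\sqrt{J(\varphi_1,\varphi_2)}-5\sqrt{2\delta_{\hat\tau}}\Big)_+^2,\ \frac{\log N}{N}\Big\}.
\]
If not, set $C_N^\circ=0$.
\item Let $C_N$ be the average of $C_N^\circ$ over all orderings of the sample.
\end{enumerate}
From now on, $\hat h_N(s)$ refers to this $C_N$. The last step makes the bandwidth concentrate. It is not needed for Theorem~\ref{t:main}, which holds for $C_N^\circ$ as well.

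\subsection{Validity of the budget for every distribution}

The inequality $\Eb\psi(Z_1-Z_2)\le\Eb\psi(Z_1+Z_2)$ for i.i.d.\ vectors is known for negative definite functions $\psi$ \cite{BLRS,LST}. We need a variant for a function that vanishes near the origin. Its proof centers the vectors by an M-estimate in the manner of Huber \cite{Hu}.

\begin{lemma}\label{l:sum}
If $Z_1,Z_2$ are bounded i.i.d.\ vectors in $\Rb^n$ and $t\ge0$, then
\[
\Eb\big(|Z_1-Z_2|-2t\big)_+^2\le\Eb\big(|Z_1+Z_2|-t\big)_+^2 .
\]
\end{lemma}
\begin{proof}
Let $z_0$ minimize the coercive function $z\mapsto\Eb(|Z_1-z|-t)_+^2$. Let $\Pi$ be the projection onto the ball of radius $t$ centered at $0$, and put $w_j=Z_j-z_0-\Pi(Z_j-z_0)$. The gradient of $(|z|-t)_+^2$ is $2(z-\Pi z)$, so $\Eb w_j=0$. Moreover,
\[
|Z_j-z_0-w_j|\le t,\qquad \langle w_j,Z_j-z_0\rangle=|w_j|^2+t|w_j|.
\]
By the first relation, the left side of the claim is at most $\Eb|w_1-w_2|^2=2\Eb|w_1|^2$.

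For all vectors $z,w$, we have $(|z|-t)_+^2\ge2\langle w,z\rangle-2t|w|-|w|^2$. Take $z=Z_1+Z_2$ and $w=w_1+w_2$. Independence and $\Eb w_j=0$ give
\[
\Eb\langle w,z\rangle=2\Eb|w_1|^2+2t\Eb|w_1|,\qquad \Eb|w|\le2\Eb|w_1|,\qquad\Eb|w|^2=2\Eb|w_1|^2 .
\]
Hence, the right side of the claim is at least $2\Eb|w_1|^2$.
\end{proof}

\begin{proposition}\label{p:pair}
Let $(q,e,r)$ be a fixed triple with defect $\delta$. Let $\varphi_1,\varphi_2$ be i.i.d.\ random elements of $C(U)$, and let $E$ be the event that both are accepted. Then, for every $u\in U$,
\[
\Eb\Big[\mathbf 1_E\Big(\sqrt{J(\varphi_1,\varphi_2)}-5\sqrt{2\delta}\Big)_+^2\Big]\le\Eb\Big[\frac{\varphi_1(u)+\varphi_2(u)}2-\min\frac{\varphi_1+\varphi_2}2\Big].
\]
\end{proposition}
\begin{proof}
The integrand on the right is nonnegative, and $\varphi_1,\varphi_2$ are i.i.d.\ conditionally on $E$. We may therefore assume $\Pb(E)=1$. The set of pairs $(v,y)$ satisfying \eqref{e:accept} is compact and has a closed graph as a function of $\varphi$. We apply one measurable selection to both functions and obtain $(v_j,y_j)$. Neither integrand changes when $v_j$ is subtracted from $\varphi_j$. Thus, we may assume that $(\varphi_j,y_j)$ are i.i.d.\ elements of the bounded convex set
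\[
\mathcal A=\{(\varphi,y):\ |y|\le r,\ \ |\varphi-q-\langle y,\cdot\rangle|\le e\}.
\]
Let $Q$ attain the minimum in \eqref{e:defect}, and write its quadratic part as $-|Ty|^2$ with a matrix $T$. On $\mathcal A$, we have $V^-(y)\le\min\varphi\le V^+(y)$, and so
\begin{equation}\label{e:quad}
|\min\varphi-Q(y)|\le\delta .
\end{equation}

The mean $(\bar\varphi,\bar y)$ of $(\varphi_1,y_1)$ belongs to $\mathcal A$. Let $\bar u$ minimize $\bar\varphi$. The right side of the claim is smallest at $u=\bar u$, so it suffices to consider this point. Fix $(\varphi,y)\in\mathcal A$ and put
\[
z=T(y-\bar y),\qquad \varphi^t=(1-t)\bar\varphi+t\varphi,\qquad \chi(t)=\varphi^t(\bar u)-\min\varphi^t .
\]
By \eqref{e:quad}, on $[0,1]$ the function $\chi$ is within $\delta$ of a quadratic polynomial whose coefficient of $t^2$ is $|z|^2$. Hence,
\[
(1-t)\chi(0)+t\chi(1)-\chi(t)\ge t(1-t)|z|^2-2\delta .
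\]
Since $\chi(0)=0$ and $\chi(t)\ge0$, we get $\chi(1)\ge(1-t)|z|^2-2\delta/t$ for $t\in(0,1]$. Put $t_0=2\sqrt{2\delta}$. If $|z|>t_0$, the choice $t=\sqrt{2\delta}/|z|$, or $t\downarrow0$ when $\delta=0$, gives $\chi(1)\ge|z|(|z|-t_0)$. In all cases,
\begin{equation}\label{e:lower}
\varphi(\bar u)-\min\varphi\ge\big(|T(y-\bar y)|-t_0\big)_+^2 .
\end{equation}

Let $Z_j=\frac12T(y_j-\bar y)$. We apply \eqref{e:lower} to the midpoint of $(\varphi_1,y_1)$ and $(\varphi_2,y_2)$. This shows that the right side of the claim is at least $\Eb(|Z_1+Z_2|-t_0)_+^2$. On the other hand, \eqref{e:quad} gives $J\le|Z_1-Z_2|^2+2\delta$, whence $\sqrt J-5\sqrt{2\delta}\le|Z_1-Z_2|-2t_0$. Lemma~\ref{l:sum} completes the proof.
\end{proof}

\begin{theorem}\label{t:valid}
Under (c1), both $C_N^\circ$ and $C_N$ are bias budgets for every $N$.
\end{theorem}
\begin{proof}
Fix a level $\tau$. The pilot size is non-increasing in the level. Hence, the event $\{\hat\tau=\tau\}$ and the triple $(q,e,r)$ of level $\tau$ are determined by $X_1,\dots,X_{k_\tau}$. Given these observations, $\varphi_1$ and $\varphi_2$ are i.i.d. Proposition~\ref{p:pair} with $u=\hat u$ yields
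\[
\Eb\big[C_N^\circ\mathbf 1_{\{\hat\tau=\tau\}}\big]\le\Eb\big[D_N\mathbf 1_{\{\hat\tau=\tau\}}\big].
\]
Summing over the levels and using \eqref{e:bias}, we obtain $\Eb[C_N]=\Eb[C_N^\circ]\le b_N$.
\end{proof}

\subsection{Consistency of the budget}

Let $U_\rho=\{u\in U:|u-\hat u|\le\rho\}$. We call $P\in\Pc$ \emph{regular} if the following conditions hold at a solution $\hat u$ of \eqref{p:basic}.
\begin{itemize}
\item[(r1)] A symmetric matrix $A$ exists such that, as $y\to0$,
\[
W(y):=\min_{u\in U}\{f(u)-\theta+\langle y,u-\hat u\rangle\}=-\tfrac12y^\top Ay+o(|y|^2).
\]
\item[(r2)] There are $p>2$, $\gamma\in(0,1]$, $c>0$, and $G:\Rb^m\to\Rb^n$ with $\|G(X)\|_p<\infty$, such that for every $\rho>0$ the Lipschitz constant $\Lambda_\rho(x)$ of $F(\cdot,x)-\langle G(x),\cdot\rangle$ on $U_\rho$ satisfies $\|\Lambda_\rho(X)\|_p\le c\rho^\gamma$.
\end{itemize}
Since $W\le0$, the matrix $A$ is positive semidefinite. We set
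\[
\beta=\tfrac12\operatorname{tr}\big(A\operatorname{Cov}G(X)\big).
\]
Condition (r1) is generic for every compact set $U$. Indeed, a finite concave function has a second-order expansion almost everywhere by Alexandrov's theorem. Hence, (r1) holds for the objective $F(u,x)+\langle y_0,u\rangle$ for Lebesgue-almost every $y_0$. Condition (r2) allows kinks in $F(\cdot,x)$, as we show in section~\ref{s:app}.

A translation of $u$ changes neither the defect nor the acceptance test. In the proofs, we therefore take $\hat u=0$. We write $d=f-\theta$ and $\bar G_i=G(X_i)-\Eb G(X)$. The average of $\bar G_i$ over $i\in I$ is $g_I$, and
\[
R_I(u)=f_I(u)-f_I(0)-d(u)-\langle g_I,u\rangle,\qquad \eta_I=\sup_{u\in U\setminus\{0\}}\frac{|R_I(u)|}{|u|^{1+\gamma/2}} .
\]
For the full sample, we write $g$ and $\eta$. The letter $c$ denotes constants that do not depend on $N$, $I$, or $\tau$. The next lemma is a version of the classical second-order analysis of SAA \cite{Sh}.

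\begin{lemma}\label{l:exp}
Let $P$ be regular.
\begin{itemize}
\item[(i1)] For some $a>0$, we have $d(u)\ge a|u|^2$ on $U$.
\item[(i2)] We have $\|g_I\|_p+\|\eta_I\|_p\le c|I|^{-1/2}$. Moreover, $|R_I|\le\xi_I\,(d+1/N)$ on $U$, where $\|\xi_I\|_p\le cN^{1/2-\gamma/4}|I|^{-1/2}$.
\item[(i3)] Let $\psi\in C(U)$ satisfy $|\psi-\psi(0)-d-\langle y,\cdot\rangle|\le\xi\,(d+1/N)$. Then
\[
\min\psi=\psi(0)-\tfrac12y^\top Ay+o(1/N)\quad\text{as }N\to\infty,\ \xi\to0,
\]
uniformly in $\psi$ and in $|y|\le M/\sqrt N$, for every fixed $M$.
\item[(i4)] The sequence $ND_N$ is bounded in $\Lc_{p/2}$, and $Nb_N\to\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i1) By (r1) and the boundedness of $U$, some $a>0$ satisfies $W(y)\ge-|y|^2/(4a)$ for all $y$. Take $y=-2au$ in $d(u)+\langle y,u\rangle\ge W(y)$.

(i2) Suppose that $\phi(\cdot,x)$ is $\Lambda(x)$-Lipschitz on $U_\rho$ and $\phi(0,x)=0$. The class $\{\phi(u,\cdot):u\in U_\rho\}$ has the envelope $\rho\Lambda$, and its uniform covering numbers at relative radius $\epsilon\le 1$ are at most $(3/\epsilon)^n$. The maximal inequality \cite[Theorem 2.14.1]{VW} gives, for every $p\ge2$,
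\begin{equation}\label{e:max}
\Big\|\sup_{u\in U_\rho}\Big|\frac1{|I|}\sum_{i\in I}\phi(u,X_i)-\Eb\phi(u,X)\Big|\,\Big\|_p\le c_{n,p}\,\frac{\rho\,\|\Lambda(X)\|_p}{\sqrt{|I|}} .
\end{equation}
With (r2), this yields $\|\sup_{U_\rho}|R_I|\|_p\le c\rho^{1+\gamma}|I|^{-1/2}$. Summing over the shells $\rho/2<|u|\le\rho$ with $\rho=2^{-j}\operatorname{diam}U$, $j\ge0$, we obtain the bound on $\eta_I$. The bound on $g_I$ follows from the Marcinkiewicz--Zygmund inequality. Finally, $|u|^{1+\gamma/2}\le N^{1/2-\gamma/4}(|u|^2+1/N)$, so by (i1) we may take $\xi_I=\max\{1,1/a\}N^{1/2-\gamma/4}\eta_I$.

(i3) For $\xi<1$, the hypothesis gives
\[
(1-\xi)W\Big(\frac y{1-\xi}\Big)-\frac\xi N\le\min\psi-\psi(0)\le(1+\xi)W\Big(\frac y{1+\xi}\Big)+\frac\xi N,
\]
and we apply (r1).

(i4) By (i2) and (i3), $ND_N=\frac N2g^\top Ag+o_p(1)$. The first term has mean $\beta$. Furthermore,
\begin{equation}\label{e:growth}
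f_N(u)-f_N(0)\ge a|u|^2-(|g|+c\eta)|u|,
\end{equation}
so $D_N\le(|g|+c\eta)^2/(4a)$. Thus, both $ND_N$ and $Ng^\top Ag$ are bounded in $\Lc_{p/2}$. As $p>2$, we may pass to the limit in expectation.
\end{proof}

\begin{theorem}\label{t:cons}
If $P$ is regular, then $\Eb|NC_N-\beta|\to0$. Moreover, $NC_N^\circ$ is uniformly integrable and $N\Eb[C_N^\circ]\to\beta$.
\end{theorem}
\begin{proof}
\emph{The selected level diverges.} Fix $\tau$ and put $\varepsilon=1/\log N$. We have
\begin{equation}\label{e:q}
q=q(0)+d+\langle g_{I_0},\cdot\rangle+R_{I_0}.
\end{equation}
Since $\min q=0$, Lemma~\ref{l:exp} gives $q(0)=O_p(1/N)$. It also gives, uniformly in $|y|\le r$,
\begin{align*}
V^\pm(y)&=(1\pm\varepsilon)\min\Big(q+\frac{\langle y,\cdot\rangle}{1\pm\varepsilon}\Big)\pm\frac\varepsilon N\\
&=q(0)-\tfrac12(g_{I_0}+y)^\top A(g_{I_0}+y)+o_p(1/N).
\end{align*}
The main term is a concave quadratic polynomial in $y$, so $N\delta_\tau\to0$ in probability. Therefore, $\Pb(\hat\tau\ge\tau)\to1$ for every fixed $\tau$.

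\emph{Both halves are accepted.} Let $\sigma_i=(-1)^{i+1}$ and
\[
\zeta=\frac1N\sum_{i\le N}\sigma_i\bar G_i,\qquad \zeta_\tau=\frac1N\sum_{i\le k_\tau}\sigma_i\bar G_i .
\]
Using the blocks of level $\tau$, let $E_\tau$ be the event that
\[
|g_{I_j}|\le r/2,\quad \xi_{I_j}\le N^{-\gamma/8}\quad(j=0,1,2),\qquad |\zeta_\tau|\le\tau^{-1/4}N^{-1/2}.
\]
Each block has at least $N/(4\tau)$ elements, and $k_\tau\le2N/\tau$. Chebyshev's inequality and $\tau\le\log N$ imply
\[
\Pb(E_\tau^c)\le c\big(\tau^{-1}+\tau N^{-\gamma/4}+\tau^{-1/2}\big)\le c\,\tau^{-1/2}.
\]
The levels are powers of two. Hence, for every level $\tau_0$, the probability that $\hat\tau=0$ or $E_{\hat\tau}$ fails is at most $\Pb(\hat\tau<\tau_0)+c\tau_0^{-1/2}$. It follows that $E_{\hat\tau}$ occurs with probability tending to one.

Suppose that $E_\tau$ occurs and $N^{-\gamma/8}\le1/4$. From \eqref{e:q}, $q(0)\ge0$, and $|g_{I_0}||u|\le d(u)/4+|g_{I_0}|^2/a$, we get
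\[
q\ge\frac d2-\frac{|g_{I_0}|^2}{a}-\frac1{4N},\qquad\text{hence}\qquad d+\frac1N\le c\,(\log N)^2\Big(q+\frac1N\Big).
\]
Up to an additive constant, $\varphi_j-q$ equals
\[
(1-\lambda)\langle g_{I_j}-g_{I_0},\cdot\rangle+(1-\lambda)(R_{I_j}-R_{I_0}).
\]
The slope of the first term has norm at most $r$. The second term is at most $cN^{-\gamma/8}(\log N)^2(q+1/N)$ in absolute value. This does not exceed $e$ once $N$ is larger than a number independent of $\tau$, and then both $\varphi_j$ are accepted.

\emph{The size of the correction.} Each $\varphi_j$ satisfies the hypothesis of Lemma~\ref{l:exp}(i3) with $y=g\pm(\zeta-\zeta_\tau)$ and $\xi=\max\{\xi_{I_0},\xi_{I_j}\}$, the plus sign belonging to $j=1$. At the level $\hat\tau$, we have $\xi=o_p(1)$ and $\zeta_{\hat\tau}=o_p(N^{-1/2})$. Thus,
\begin{align*}
\min\varphi_j&=\varphi_j(0)-\tfrac12(g\pm\zeta)^\top A(g\pm\zeta)+o_p(1/N),\\
\min f_N&=f_N(0)-\tfrac12g^\top Ag+o_p(1/N).
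\end{align*}
This gives $NJ=Y_N+o_p(1)$ with $Y_N=\frac N2\zeta^\top A\zeta$. The variables $Y_N$ have mean $\beta$ and are bounded in $\Lc_{p/2}$. Since $N\delta_{\hat\tau}\le1/\hat\tau=o_p(1)$, we conclude that $NC_N^\circ=Y_N+o_p(1)$. Uniform integrability of $Y_N$ gives $\Eb(Y_N-NC_N^\circ)_+\to0$. By Theorem~\ref{t:valid} and Lemma~\ref{l:exp}(i4),
\[
\Eb|NC_N^\circ-Y_N|\le2\Eb(Y_N-NC_N^\circ)_++Nb_N-\beta\to0 .
\]
This proves the claims about $C_N^\circ$.

\emph{Averaging.} The average of $Y_N$ over all orderings is
\[
\bar Y_N=\frac{1-\varrho_N}{2N}\sum_{i=1}^N\bar G_i^\top A\bar G_i+\varrho_N\frac N2g^\top Ag,
\]
where $\varrho_N$ is the average of $\sigma_i\sigma_j$ over $i\ne j$. As $|\varrho_N|\le1/(N-1)$, the law of large numbers gives $\bar Y_N\to\beta$ in $\Lc_1$. Finally, $\Eb|NC_N-\bar Y_N|\le\Eb|NC_N^\circ-Y_N|\to0$.
\end{proof}

\section{Bias relations for the data-driven smoothing}\label{s:bias}

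We now state the main result. A \emph{bandwidth rule} is a nonnegative measurable function of the sample.

\begin{theorem}\label{t:main}
Assume (c1), (c2), and (k).
\begin{itemize}
\item[(i1)] For every $P\in\Pc$, every $N$, and every bandwidth rule $H\le\hat h_N(2)$, we have $\tK(H)\ge\tS$ and
\begin{align}
\big|\Eb[\tK(H)]-\theta\big|&\le\big|\Eb[\tS]-\theta\big|,\label{e:m1}\\
\big\|\tK(H)-\Eb[\tK(H)]\big\|_j&\le\big\|\tS-\Eb[\tS]\big\|_j+\frac{\log N}N,\quad j=1,2,\label{e:m2}\\
\big\|\tK(H)-\theta\big\|_2&\le\big\|\tS-\theta\big\|_2+\frac{2\log N}N.\label{e:m3}
\end{align}
\item[(i2)] For every $P\in\Pc$, every $N$, and every bandwidth rule $H\le\hat h_N(1)$,
\[
\Eb[\tS]\le\Eb[\tK(H)]\le\theta .
\]
\item[(i3)] If $P$ is regular and $F(\hat u,\cdot)$ is not affine, then for $s\in(0,2]$,
\[
N\big(\Eb[\tS]-\theta\big)\to-\beta,\qquad N\big(\Eb[\tK(\hat h_N(s))]-\theta\big)\to(s-1)\beta .
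\]
In particular, the bias of $\tK(\hat h_N(1))$ is $o(1/N)$.
\end{itemize}
\end{theorem}
\begin{proof}
If $H\le\hat h_N(s)$, then $0\le\Gamma_N(H)\le sC_N$. By Theorem~\ref{t:valid}, the bias $\Eb[\Gamma_N(H)]-b_N$ lies in $[-b_N,(s-1)b_N]$. This proves \eqref{e:m1} and (i2). The variable $\Gamma_N(H)$ takes values in $[0,2\log N/N]$, so its standard deviation is at most $\log N/N$. The triangle inequality gives \eqref{e:m2} and \eqref{e:m3}.

For (i3), we show that smoothing can use up the budget. Suppose that $\Psi_h(\hat u,x)=0$, and let $\ell$ be an affine function supporting $F(\hat u,\cdot)$ at $x$. The closed convex set $\{z:F(\hat u,x+hz)=\ell(x+hz)\}$ then contains the support of $K$. Since $K$ is a symmetric density, the convex hull of its support contains a ball around the origin. As $F(\hat u,\cdot)$ is not affine, for each $x$ we must have $\Psi_h(\hat u,x)>0$ for all large $h$. Hence, $\Pb(\Psi_{h_0}(\hat u,X)>0)>0$ for some $h_0$.

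The uniform law of large numbers applies to $F$ and to $F+\min\{\Psi_{h_0},1\}$. It gives
\[
\liminf_{N\to\infty}\Gamma_N(h_0)\ge\min_{u\in U}\big\{d(u)+\Eb\min\{\Psi_{h_0}(u,X),1\}\big\}>0\quad\text{a.s.},
\]
where we have used that $d$ vanishes only at $\hat u$. Thus, $\Gamma_N(N)\ge2\log N/N$ with probability tending to one. On this event, $\Gamma_N(\hat h_N(s))=sC_N$ by continuity. Elsewhere, $\Gamma_N(\hat h_N(s))$ lies in $[0,sC_N]$. Theorem~\ref{t:cons} now gives $N\Eb[\Gamma_N(\hat h_N(s))]\to s\beta$, and Lemma~\ref{l:exp}(i4) completes the proof.
\end{proof}

Convexity serves only to turn the budget into a bandwidth. Under (c1) alone, Theorems~\ref{t:valid} and~\ref{t:cons} show that $\tS+C_N$ is a lower bound in expectation for every $P$, with bias $o(1/N)$ at every regular $P$.

We now compare $\hat h_N(s)$ with the bandwidth one would choose if $P$ were known:
\[
h_N(s)=\sup\{h\ge0:\ \Eb[\Gamma_N(h)]\le s\,b_N\}.
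\]
For a deterministic $h$, inequality \eqref{e:DL} is equivalent to $\Eb[\Gamma_N(h)]\le2b_N$. Hence, $h_N(2)$ is the largest possible threshold $h^*$. We use the following condition.
\begin{itemize}
\item[(r3)] For some $\kappa>0$, as $h\downarrow0$ and $\rho\downarrow0$,
\[
\sup_{u\in U_\rho}\big|h^{-2}\Eb\Psi_h(u,X)-\kappa\big|\to0,\qquad h^{-1}\|\Psi_h(\hat u,X)\|_2\to0,
\]
and the Lipschitz constant of $\Psi_h(\cdot,X)$ on $U_\rho$ tends to zero in $\Lc_2$.
\end{itemize}

\begin{theorem}\label{t:oracle}
Assume (c1), (c2), and (k). Let $P$ be regular with $\beta>0$, and let (r3) hold. Then $N\Gamma_N(t/\sqrt N)\to\kappa t^2$ in $\Lc_1$ for every $t>0$. For every $s\in(0,2]$,
\[
\sqrt N\,h_N(s)\to\sqrt{s\beta/\kappa},\qquad \frac{\hat h_N(s)}{h_N(s)}\to1\quad\text{in probability}.
\]
\end{theorem}
\begin{proof}
Put $h=t/\sqrt N$ and $S_N(u)=\sum_{i=1}^N\Psi_h(u,X_i)$. By (r3), $S_N(0)\to\kappa t^2$ in $\Lc_2$. We apply \eqref{e:max} with $p=2$ and $\rho=M/\sqrt N$ to $\Psi_h(u,x)-\Psi_h(0,x)$. Together with (r3), this gives, for every fixed $M$,
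\begin{equation}\label{e:unif}
\sup_{u\in U_{M/\sqrt N}}|S_N(u)-\kappa t^2|\to0\quad\text{in probability}.
\end{equation}
Let $u'$ minimize $f_N$, and let $u''$ minimize $f_N+S_N/N$. Then
\[
S_N(u'')\le N\Gamma_N(h)\le S_N(u').
\]
Both points satisfy $f_N(u)\le f_N(0)+S_N(0)/N$, so they are $O_p(N^{-1/2})$ by \eqref{e:growth}. Thus, \eqref{e:unif} gives $N\Gamma_N(h)\to\kappa t^2$ in probability. The bound $0\le N\Gamma_N(h)\le ND_N+S_N(0)$ supplies uniform integrability, and the convergence holds in $\Lc_1$.

We know that $Nb_N\to\beta$, and that $NC_N\to\beta$ in probability. Taking $t$ on either side of $\sqrt{s\beta/\kappa}$ and using the monotonicity of $\Gamma_N$, we see that $\sqrt Nh_N(s)$ converges to this number, and that $\sqrt N\hat h_N(s)$ does so in probability.
\end{proof}

Under these assumptions, consider deterministic bandwidths with $\sqrt Nh\to t\in[0,\infty]$. The ratio of the bias of $\tK(h)$ to that of SAA tends to $1-\kappa t^2/\beta$. For a Lipschitz modulus, the threshold of \cite{DL} is of order $1/N$, so the bandwidths it certifies remove a vanishing fraction of the bias. Bandwidths of order $N^{-1/5}$, which are customary in density estimation, make the ratio unbounded. At the correct order $N^{-1/2}$, the error term $Lh$ of \cite{DL} is itself of order $N^{-1/2}$, to be compared with $\log N/N$ in \eqref{e:m2} and \eqref{e:m3}.

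Our budget may vanish on some samples, and Theorem~\ref{t:main} promises no gain at irregular distributions. Neither feature can be avoided by any estimator. The proof uses the classical fact that expectations under Bernoulli sampling are polynomials. For obstructions to unbiased estimation of nondifferentiable functionals, see \cite{HP}.

\begin{proposition}\label{p:imp}
Let $U=[0,1]$ and $F(u,x)=u+(x-u)_+/\alpha$, where $\alpha\in(0,1)$. Fix $N$ and $M<\infty$. Suppose that a statistic $T$ satisfies $|\Eb[T]-\theta|\le Mb_N$ for all Bernoulli distributions. Then $\Eb[T]=\Eb[\tS]$ for all of them.
\end{proposition}
\begin{proof}
Let $\pi$ be the success probability and $B$ the number of successes. Then $\theta=\min\{\pi/\alpha,1\}$ and $\tS=\min\{B/(N\alpha),1\}$. Hence,
\begin{align*}
b_N&=\Eb\big(B/(N\alpha)-1\big)_+=O\big(\pi^{\lfloor N\alpha\rfloor+1}\big)&&\text{as }\pi\downarrow0,\\
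b_N&=\Eb\big(1-B/(N\alpha)\big)_+=O\big((1-\pi)^{N-\lceil N\alpha\rceil+1}\big)&&\text{as }\pi\uparrow1.
\end{align*}
The function $\Eb[T-\tS]$ is a polynomial in $\pi$ of degree at most $N$, and its absolute value is at most $(M+1)b_N$. Its zeros at $0$ and $1$ have total multiplicity at least $N+1$, so it vanishes identically.
\end{proof}

At $\pi=\alpha$, condition (r2) holds, (r1) fails, and $b_N$ is of order $N^{-1/2}$. An estimator that is never more biased than SAA removes none of this bias. Furthermore, a nonnegative correction that is positive on even one sample of zeros and ones has an unbounded bias ratio to SAA. This applies to the bootstrap bias correction when $N\ge2$. It also applies to smoothing with any deterministic $h>0$, as the sample of all zeros shows.

\section{Applications}\label{s:app}

Parts (i1) and (i2) of Theorem~\ref{t:main} require nothing of $P$ beyond integrability. We verify the conditions of the asymptotic statements for the problems discussed in \cite{DL}.

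Besides being generic, (r1) follows from the usual nondegeneracy conditions. Suppose that $\hat u$ is the unique solution, and that near $\hat u$ the objective $f$ and finitely many constraints describing $U$ are twice continuously differentiable. Assume linear independence of the active gradients, strict complementarity, and the second-order sufficient condition. Then the minimizer $u(y)$ in the definition of $W$ is unique and continuously differentiable for small $y$ \cite[Chapter 3]{Fi}. Since $\nabla W(y)=u(y)-\hat u$, condition (r1) follows.

\subsection{LASSO problem}

Let $X=(Y,Z)$, $\tilde u=(-1,u)$, and $F(u,x)=\langle\tilde u,x\rangle^2$, and let $U$ be an $\ell_1$-ball. Assume that $X$ has a moment of order greater than four. Then (r2) holds with $G(x)=\nabla_uF(\hat u,x)$ and $\Lambda_\rho(x)\le2\rho|x|^2$. We have $\Psi_h(u,x)=h^2\tilde u^\top\Sigma_K\tilde u$, which is the ridge term observed in \cite{DL}. Hence, (r3) holds, with $\kappa$ equal to the value of $\tilde u^\top\Sigma_K\tilde u$ at $\hat u$.

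Suppose that $\Eb[ZZ^\top]$ is positive definite and $-\nabla f(\hat u)$ lies in the relative interior of the normal cone to $U$ at $\hat u$. Consider the smallest face of $U$ containing $\hat u$. The minimizer of $f+\langle y,\cdot\rangle$ over the affine hull of this face is affine in $y$. For small $y$, it lies in the relative interior of the face and satisfies the optimality condition on $U$. Thus, $W$ is quadratic near zero and (r1) holds.

\subsection{Classification and portfolio optimization}

Consider objectives of the form
\[
F=L_0+\sum_{j=1}^k(L_j)_+,\qquad L_j(u,x)=\langle a_j(u),x\rangle+c_j(u),
\]
with $k\ge1$ and affine $a_j$ and $c_j$. This class contains the portfolio problem with Average Value-at-Risk in \cite{DL}. It also contains the classification problem of that paper for equal class sizes, if $X$ consists of one point from each class. As in \cite{DL}, the scalar auxiliary variable is restricted to a compact interval.

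\begin{proposition}
Let $\|X\|_{p'}<\infty$ for some $p'>2$. Suppose that, for $j\ge1$ and $u\in U$ near $\hat u$, the variables $L_j(u,X)$ have uniformly bounded densities $\omega_j(u,\cdot)$, and that $\omega_j$ is continuous and positive at $(\hat u,0)$. Then (r2) and (r3) hold, with
\[
\kappa=\frac12\sum_{j=1}^k\omega_j(\hat u,0)\,a_j(\hat u)^\top\Sigma_K\,a_j(\hat u).
\]
\end{proposition}
\begin{proof}
The term $L_0$ contributes only to $G$. It suffices to treat one term $L_+$, so we drop the index. Let $B(x)=c(1+|x|)$ bound $|\nabla_uL|$, and take $G(x)=\nabla_uL(\hat u,x)\mathbf 1_{\{L(\hat u,x)>0\}}$. The sign of $L(\cdot,x)$ is constant on $U_\rho$ when $|L(\hat u,x)|>\rho B(x)$. Hence,
\[
\Lambda_\rho(x)\le B(x)\mathbf 1_{\{|L(\hat u,x)|\le\rho B(x)\}}.
\]
The event in this indicator has probability at most
\[
\Pb(|L(\hat u,X)|\le\sqrt\rho)+\Pb(B(X)>\rho^{-1/2})\le c\sqrt\rho .
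\]
H\"older's inequality gives (r2) for any $p\in(2,p')$.

By the symmetry of $K$,
\[
\Psi_h(u,x)=\frac12\int\big(h|\langle a(u),z\rangle|-|L(u,x)|\big)_+K(z)\,dz .
\]
Therefore,
\[
h^{-2}\Eb\Psi_h(u,X)=\frac12\iint\big(|\langle a(u),z\rangle|-|t|\big)_+\,\omega(u,ht)\,dt\,K(z)\,dz .
\]
The variable $\Psi_h(\hat u,X)/h$ is bounded and tends to zero almost surely. The Lipschitz constant of $\Psi_h(\cdot,x)$ on $U_\rho$ is at most
\[
\int\big(ch|z|+B(x)\big)\mathbf 1_{\{|L(\hat u,x)|\le\rho B(x)+ch|z|\}}K(z)\,dz .
\]
All three limits in (r3) now follow by dominated convergence. The existence of a density forces $a(\hat u)\ne0$, so $\kappa>0$.
\end{proof}

\subsection{An explicit rule for Average Value-at-Risk}

The experiments in \cite{DL} concern $F(u,x)=u+(x-u)_+/\alpha$ with $\alpha\in(0,1)$ and $U=\Rb$. For this problem, a budget can be computed directly from the order statistics $X_{(1)}\le\dots\le X_{(N)}$. It uses a conservative version of the classical spacing estimate of the reciprocal density \cite{Si}.

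Put $\nu=\lceil N(1-\alpha)\rceil$. Let $l,w$ be integers with $1\le l\le w-2$ and $2w<\nu\le N-2w$. With $B_\pi$ a binomial variable with parameters $N-2w$ and $\pi$, define
\begin{gather*}
\Delta=\min\Big\{\frac{X_{(j)}-X_{(i)}}{j-i}:\ \nu-2w\le i,\ \ i+l\le j\le\nu+2w\Big\},\\
\psi(t)=\sum_{i=l}^{\min\{t,w\}-2}i,\qquad \mu_N=\min_{\pi\in[0,1]}\Eb\,\psi(|B_\pi+w-\nu|),\qquad \widetilde C_N=\frac{\mu_N\Delta}{N\alpha}.
\end{gather*}
Empty sums are zero. The function $\Gamma_N$ is again continuous and non-decreasing. It is unbounded, because $\tK(h)$ is at least $X_{(1)}$ plus $h$ times the Average Value-at-Risk of $K$, which is positive. Let $\tilde h_N$ be the largest solution of $\Gamma_N(h)=\widetilde C_N$.

\begin{theorem}
For every $P$ with a finite mean,
\[
\Eb[\tS]\le\Eb[\tK(\tilde h_N)]\le\theta,
\]
and the first inequality is strict if $P$ has no atoms. Suppose in addition that $P$ has a positive continuous density near its $(1-\alpha)$-quantile, and that $\log N\ll l\ll\sqrt N\ll w\ll N$. Then $\Eb[\tK(\tilde h_N)]=\theta-o(1/N)$.
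\end{theorem}
\begin{proof}
Write $X_i=\mathsf Q(T_i)$, where $\mathsf Q$ is the quantile function and the $T_i$ are independent and uniform on $(0,1)$. Take $\hat u=\mathsf Q(1-\alpha)$ and $M=\#\{i:T_i\le1-\alpha\}$. Then $X_{(i)}\le\hat u$ for $i\le M$, and $X_{(i)}\ge\hat u$ for $i>M$.

Between $X_{(j)}$ and $X_{(j+1)}$, the slope of $N\alpha f_N$ is $j-N(1-\alpha)\in[j-\nu,j-\nu+1)$. Thus, $X_{(\nu)}$ minimizes $f_N$. Put $D=N\alpha D_N$. Integrating the slope, we obtain for every integer $t$ with $1\le t\le|M-\nu|$
\begin{equation}\label{e:slope}
D\ge\begin{cases}\sum_{i=1}^{t-1}\big(X_{(\nu+t)}-X_{(\nu+t-i)}\big)&\text{if }M>\nu,\\[2pt]
\sum_{i=1}^{t-2}\big(X_{(\nu-t+1+i)}-X_{(\nu-t+1)}\big)&\text{if }M<\nu.\end{cases}
\end{equation}
If $|M-\nu|\ge w$, the choice $t=w$ gives $D\ge\psi(w)\Delta\ge\mu_N\Delta$. In particular, this holds outside the event $E=\{w\le M\le N-w\}$.

On $E$, define $\Delta_0$ in the same way as $\Delta$, with the index range $M-w+1,\dots,M+w$. The choice $t=|M-\nu|$ in \eqref{e:slope} gives $D\ge\psi(|M-\nu|)\Delta_0$; this is trivial for $M=\nu$. If $|M-\nu|\le w$, then $\Delta\le\Delta_0$. Otherwise, $D\ge\psi(w)\max\{\Delta,\Delta_0\}$. In both cases,
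\begin{equation}\label{e:cert}
D-\mu_N\Delta\ge\Delta_0\big(\psi(|M-\nu|)-\mu_N\big).
\end{equation}
Condition on $E$ and on the $w$ points $T_i$ nearest to $1-\alpha$ on each side. This fixes $\Delta_0$. The other $N-2w$ points are independent and uniform outside the interval spanned by the given ones, so $M-w$ is binomial. By the definition of $\mu_N$, the right side of \eqref{e:cert} has a nonnegative conditional mean. Hence, $\Eb[\widetilde C_N]\le b_N$.

For every $\pi$, the event $B_\pi\in\{0,N-2w\}$ has positive probability, and on it $\psi(|B_\pi+w-\nu|)=\psi(w)>0$. By continuity in $\pi$, we get $\mu_N>0$. If $P$ has no atoms, then $\Delta>0$ almost surely, which gives the strict inequality.

For the last claim, let $\omega_0$ be the density at $\hat u$, let $\sigma^2=\alpha(1-\alpha)$, and let $Z$ be standard normal. With $S$ and $\hat S$ denoting the true and the empirical survival functions,
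\[
\alpha D_N=\int_{\hat u}^\infty(\hat S(x)-\alpha)_+\,dx+\int_{-\infty}^{\hat u}(\alpha-\hat S(x))_+\,dx .
\]
For $x\ne\hat u$, the mean of the integrand is $o(1/N)$, and it is at most $S(x)(1-S(x))/(4N|S(x)-\alpha|)$. By dominated convergence, the complement of a neighborhood of $\hat u$ contributes $o(1/N)$. Within a small neighborhood, we substitute $x=\hat u\pm v/\sqrt N$ and use the central limit theorem, with Hoeffding's inequality providing a majorant. This gives
\[
N\alpha b_N\to2\int_0^\infty\Eb(\sigma Z-\omega_0v)_+\,dv=\frac{\sigma^2}{2\omega_0}.
\]

Next, represent the uniform spacings by normalized exponential variables. Chernoff's bound and a union bound over at most $N^2$ pairs show that $N(T_{(j)}-T_{(i)})/(j-i)\to1$ in probability, uniformly over $j-i\ge l$. Since $T_{(\nu\pm2w)}\to1-\alpha$ in probability, the mean-value theorem gives $N\Delta\to1/\omega_0$ in probability.

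Finally, let $\pi_N$ attain $\mu_N$. Consider any subsequence along which $\Eb[B_{\pi_N}+w-\nu]/\sqrt N\to z_0\in[-\infty,\infty]$. If $z_0$ is finite, then $\pi_N\to1-\alpha$, and $\psi(|B_{\pi_N}+w-\nu|)/N$ converges in distribution to $(\sigma Z+z_0)^2/2$. Otherwise, it tends to infinity in probability. Fatou's lemma gives $\liminf\mu_N/N\ge\sigma^2/2$, and then $\liminf N\alpha\Eb[\widetilde C_N]\ge\sigma^2/(2\omega_0)$. Hence, $0\le b_N-\Eb[\widetilde C_N]=o(1/N)$.
\end{proof}

\section{Conclusions}

The bias comparison of Dentcheva and Lin can be made effective without knowledge of the distribution. One data-driven bandwidth keeps the lower-bound property of SAA at every sample size and removes the leading bias in regular problems. The corresponding threshold is asymptotically the largest possible.

The $o(1/N)$ statements hold for each fixed distribution, and Proposition~\ref{p:imp} excludes a gain at every distribution. The general budget requires global optimization over $U$ and may be zero at moderate sample sizes. We make no claim about its computational cost or numerical performance. The rule for Average Value-at-Risk is explicit and positive for atomless data, and it would be useful to have such rules for other structured problems.

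\end{document}
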